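\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Efficient mixed-type multivariate response regression with nearly as many responses as observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

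\begin{document}
\maketitle

\begin{abstract}
We consider regressions in which $r$ normal, Poisson and binary responses are linked to a latent normal vector with an unstructured covariance matrix, and ask how large $r$ can be if the information bound of the exact likelihood is to be attained from $n$ observations. We assume known dispersions, a fixed number of bounded and non-degenerate random predictors per response, bounded coefficients, and latent eigenvalues bounded away from zero and infinity. No sparsity is assumed. We construct a polynomial-time estimator of linear functionals of the coefficients, the covariance matrix and its inverse that is asymptotically efficient when $r(\log n)^{16}/n\to0$. The number of parameters can thus be of nearly the order $n^2$. Conversely, with one non-normal response and of order $n$ normal ones, no estimator is uniformly efficient, even for an intercept. The upper and lower bounds on the distance to the efficient linear expansion agree up to logarithmic factors. The main step is to estimate the exact score from far fewer observations than are needed to estimate the distribution of the responses.
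\end{abstract}

\section{Introduction}

Studies in medicine, genomics and ecology often record many responses on each subject, some continuous, some binary and some counts. \citet{EM} sought a counterpart of multivariate normal regression for such data, usable when the number of responses $r$ is large, though smaller than the sample size $n$, and nothing is known about their dependence. Their model has a latent vector
\begin{equation}\label{eq:model}
 W\mid X\sim \rN_r(X\beta,\Sigma),
\end{equation}
with $\Sigma$ unstructured, and responses $Y_1,\dots,Y_r$ that are independent given $(X,W)$, with known densities $p_j(\cdot\mid W_j)$. The likelihood is
\begin{equation}\label{eq:lik}
 \prod_{i=1}^n\int_{\R^r}\Big\{\prod_{j=1}^r p_j(y_{ij}\mid w_j)\Big\}\,\rN_r(X_i\beta,\Sigma)(\mathrm dw).
\end{equation}
The Poisson log-normal model \citep{AH} and the multivariate probit model \citep{CG} are of this form. A main reason to model the responses jointly is the gain in efficiency. Ekvall and Molstad maximize a penalized quasi-likelihood approximation of \eqref{eq:lik} and leave its asymptotic theory open. We study the question behind that work: for which $r$ can the efficiency promised by \eqref{eq:lik} be attained at all, and can this be done in polynomial time?

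\begin{example}\label{ex:normal}
Suppose $Y_j\mid W\sim\rN(W_j,1)$ for every $j$ and there are only intercepts. The sample mean, and the sample covariance matrix minus $I_r$, are unbiased for $\beta$ and $\Sigma$. Every linear functional of them has variance within a factor $n/(n-1)$ of the Cram\'er--Rao bound, whatever $r$ is. With a binary or count response the efficient estimating function depends on the unknown $\Sigma$ in a nonlinear way, and this argument is not available.
\end{example}

For fixed $r$, maximum likelihood is efficient and the difficulty is computational. Penalized quasi-likelihood is fast but in general biased \citep{BL}. Composite likelihood is consistent but in general inefficient \citep{VRF}, although weighting can make the loss small in examples \citep{Nik}. Simulated scores recover full efficiency \citep{HM}, and recent stochastic gradient versions are highly scalable \citep{FLN,LLSS}; their theory concerns a parameter of fixed dimension. Results for many responses typically rest on a few latent factors \citep{CX}, or give rates of convergence rather than efficiency \citep{Fan}.

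For growing $r$ there is also a statistical difficulty. The number of parameters $d$ is of order $r^2$, and likelihood theory without sparsity requires $d$ to be much smaller than $n$ \citep{Por}. Once $r^2\gg n$, the matrix $\Sigma$ cannot be estimated consistently in Frobenius norm even if $W$ is observed, so the usual justification of a one-step estimator fails. Bias reduction gives efficient estimators of smooth functionals of a normal covariance matrix beyond this range \citep{KZ,KL}. It starts, however, from the sample covariance matrix, which is already efficient for linear functionals. In model \eqref{eq:model} the linear functionals are themselves the problem.

Under the boundedness conditions of Section \ref{sec:spec}, we show that efficiency is attainable in polynomial time when $r(\log n)^{16}=o(n)$ (Theorem \ref{thm:upper}). We also show that it is not uniformly attainable when one response is non-normal and of order $n$ are normal (Theorem \ref{thm:lower}). Over this class of models the limit on $r$ is therefore $n$, up to logarithmic factors, and a single non-normal response is enough to create a limit that is absent in Example \ref{ex:normal}. We know of no earlier efficiency result for unstructured $\Sigma$ with $d>n$, including for the multivariate probit and Poisson log-normal models.

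The construction uses the fact that imitating a few draws from a distribution is easier than learning it. This is known as sample amplification; for a normal distribution, order $r$ observations suffice \citep{Axe}. The score of \eqref{eq:lik} is an expectation under the law of $W$ given $(X,Y)$. We write a sampler for that law which involves the parameter only through $O\{(\log n)^2\}$ normal draws, each with mean and covariance matrix affine in $(\beta,\Sigma)$. We then imitate each draw using a separate batch of mixed-type observations.

\section{Model}

\subsection{Specification}\label{sec:spec}

Fix an integer $p\ge1$ and a constant $K\geq4$. Given $W$, response $j$ is $\rN(W_j,\psi_j)$, Poisson with mean $\exp(W_j)$, or Bernoulli with success probability $\{1+\exp(-W_j)\}^{-1}$ or $\Phi(W_j/\sqrt{\psi_j})$. The types and the $\psi_j\in[1/K,K]$ are known, and any combination of types is allowed. Following \citet{EM}, we set $\Sigma_{jj}=1$ for Bernoulli responses.

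Response $j$ has a predictor vector $x_j\in\R^p$, and $(X\beta)_j=x_j^\tsp\beta_j$. We assume
\[
 |x_j|\le K\quad\text{and}\quad M_j=\E(x_jx_j^\tsp)\succeq I_p/K .
\]
The joint law of the $x_j$ is otherwise arbitrary and unknown. In particular, they may all be equal. We observe independent copies $O_1,\dots,O_n$ of $O=(X,Y)$.

The parameter $\theta=(\beta,\Sigma)$ lies in an affine space of dimension $d\le rp+r^2$, and gradients are taken within that space. Its directions are written $h=(h_\beta,h_\Sigma)$. We use $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product of vectors, matrices and tensors, and $\|\cdot\|$ for the operator norm. The parameter set is
\[
 \Theta=\{\theta:\ \max_j|\beta_j|\le K,\ \ I_r/K\preceq\Sigma\preceq KI_r\}.
\]
The letters $c$ and $C$ denote positive constants depending only on $K$ and $p$.

Let $s(O)$ be the score of one observation and $\cI=\E(s\otimes s)$ the Fisher information. With $\Omega=\Sigma^{-1}$ and $H=\Omega h_\Sigma\Omega/2$, Fisher's identity gives $\ip hs=\E(q_h\mid O)$, where
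\begin{equation}\label{eq:q}
 q_h(X,W)=h_\beta^\tsp X^\tsp\Omega(W-X\beta)+(W-X\beta)^\tsp H(W-X\beta)-\tr(H\Sigma).
\end{equation}

\subsection{Attainability of the information bound}

We consider functionals
\begin{equation}\label{eq:f}
 f(\theta)=\ip a\theta+\tr(Q\Sigma^{-1}),\qquad |a|\le1,\quad |Q|\le1 .
\end{equation}
These include coefficients, latent covariances, entries of the latent precision matrix, and dense contrasts of them. The efficient influence function and the information bound are
\[
 \varphi(O)=\ip{\cI^{-1}\nabla f(\theta)}{s(O)}\quad\text{and}\quad\sigma_f^2(\theta)=\E(\varphi^2).
\]
By Lemma \ref{lem:pilot} below, $\sigma_f^2$ is of the order $|\nabla f(\theta)|^2$. We measure the distance of an estimator $\hat f$ from efficiency by
\[
 \mathcal R(\hat f,\theta)=n\,\E\Big\{\hat f-f(\theta)-\frac1n\sum_{i=1}^n\varphi(O_i)\Big\}^2 .
\]
The root mean squared error of $\sqrt n\{\hat f-f(\theta)\}$ differs from $\sigma_f$ by at most $\mathcal R^{1/2}$.

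\begin{theorem}\label{thm:upper}
Assume the conditions of Section \ref{sec:spec}, $n\geq3$ and $r(\log n)^{16}\le n$. For every $f$ of the form \eqref{eq:f} there is a randomized estimator $\hat f$ such that
\[
 \sup_{\theta\in\Theta}\mathcal R(\hat f,\theta)\le C\,\frac{r(\log n)^{16}}n .
\]
It uses knowledge of $K$ and is computed in at most $n^C$ operations.
\end{theorem}

Here an operation is a step of real arithmetic, the evaluation of a one- or two-dimensional normal integral, or a draw from a response distribution or a univariate log-concave distribution. The next result shows that the ratio $r/n$ cannot be improved.

\begin{theorem}\label{thm:lower}
Suppose there are only intercepts, response $1$ is Poisson or Bernoulli, and $k\ge2$ other responses are normal with $\psi_j=1$. Let $f(\theta)=\beta_1$. Every estimator $\hat f$, randomized or not, satisfies
\[
 \sup_{\theta\in\Theta}\mathcal R(\hat f,\theta)\ge\frac{ck}{k+n}
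 \quad\text{and}\quad
 \sup_{\theta\in\Theta}\frac{n\,\E(\hat f-\beta_1)^2}{\sigma_f^2(\theta)}\ge1+\frac{ck}{k+n}-\frac C{\sqrt n}.
\]
\end{theorem}

Take $k=r-1$. In the range of Theorem \ref{thm:upper}, the minimax value of $\mathcal R$ is then $r/n$ up to logarithmic factors. If $r/n$ stays bounded away from zero, every estimator exceeds the information bound by a constant factor somewhere in $\Theta$. All proofs are in the Supplementary Materials.

\section{Estimation}

\subsection{Overview}

For sufficiently large constants $C_0$ and $C_1$, set
\[
 L=(\log n)^2,\quad m=\lceil\log n\rceil,\quad T=\lceil C_0\log n\rceil,\quad N=\Big\lfloor\frac n{200T^3}\Big\rfloor,\quad \eta=\frac{C_1rL^2}N .
\]
In this section the assumptions of Theorem \ref{thm:upper} are in force and $n$ is large, since for bounded $n$ one can take $\hat f=0$. Thus $\eta\le C(\log n)^{-9}$ and $rL^4\le N$.

The estimator has three ingredients. Section \ref{sec:pilot} turns observations into pseudo-observations whose mean is nearly $\theta$; an average of $N$ of them is called a pilot. Section \ref{sec:score} constructs, for a given direction $h$, a bounded function $\hat s_h$ close to $\ip hs$. Section \ref{sec:bias} defines a bias-reduced substitute $\cP G$ for the value $G(\theta)$ of a known function $G$. We need the last because $\hat s_h$ is not centered accurately enough. For a set $J$ of indices, the required centering is the value at $\theta$ of
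\[
 F_{h,J}(\theta')=\frac1{|J|}\sum_{i\in J}\E_{\theta'}\{\hat s_h(X_i,Y)\mid X=X_i\},
\]
where the function $\hat s_h$ is held fixed. Let $\lambda$ be the constant in Lemma \ref{lem:pilot} and $\Pi$ the projection onto the ball of radius $\lambda(1+K^2)$.

\medskip\noindent\textbf{Algorithm 1}: Estimating $f(\theta)$
\begin{enumerate}
\item Split the sample into parts $J_1,J_2,J_3$ of sizes as equal as possible.
\item Set $h_0=0$. For $t=0,\dots,T-1$, use fresh observations from $J_1$ to form $\hat s_{h_t}$, a pilot $\tilde\theta$ and a set $J$ of $N$ indices, and put
\[
 h_{t+1}=\Pi\big[h_t+\lambda^{-1}\{\nabla f(\tilde\theta)-\nabla F_{h_t,J}(\tilde\theta)\}\big].
\]
Then form $\hat s_h$ for $h=h_T$ from fresh observations in $J_1$.
\item Form $\cP$ from $J_2$ and compute $|J_3|^{-1}\sum_{i\in J_3}\hat s_h(O_i)+\cP(f-F_{h,J_3})$.
\item Repeat steps 2 and 3 with the parts permuted cyclically. Average the three results with weights $|J_3|/n$ and truncate to $[-n,n]$.
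\end{enumerate}

Using separate parts for the two nuisance estimates follows \citet{NR}. Throughout, a draw, function value or gradient is set to zero if it is undefined, or if it is taken at a matrix $\Sigma'$ with an eigenvalue outside $[1/(2K),2K]$.

\subsection{Pseudo-observations}\label{sec:pilot}

Let $t_j$ be the indicator of $Y_j>0$. For a Bernoulli response put $\chi_j=t_j$ and $\alpha_j=x_j^\tsp\beta_j$. Otherwise let $\chi_j$ consist of $t_j$ and the indicator of $Y_j>1$, and put $\alpha_j=(x_j^\tsp\beta_j,\Sigma_{jj})$. Write
\[
 \pi_j(\alpha_j)=\E(\chi_j\mid X),\qquad c_{jk}(\alpha_j,\alpha_k,\Sigma_{jk})=\cov(t_j,t_k\mid X),\qquad \dot c_{jk}=\partial c_{jk}/\partial\Sigma_{jk}.
\]
From $N$ observations compute the sample versions $\hat M_j$ of the $M_j$, and a preliminary estimate $\theta^{(1)}$ as follows. Estimate $(\beta_j,\Sigma_{jj})$ by fitting $\chi_j$ to its conditional mean. Estimate $\Sigma_{jk}$ by fitting $(\chi_j,\chi_k,t_jt_k)$ to its conditional mean. Each fit is by least squares over a $1/n$-net of the admissible values of the at most $2p+3$ parameters involved.

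Given $\theta'$, let $e_j=(\nabla\pi_j)^{-1}(\chi_j-\pi_j)$, where all functions are evaluated at $\theta'$. Let $\xi(O;\theta')$ have $\beta_j$-entry $\beta_j'+\hat M_j^{-1}x_je_{j1}$, free diagonal entries $\Sigma'_{jj}+e_{j2}$, and off-diagonal entries
\[
 \Sigma'_{jk}+\big\{(t_j-\pi_{j1})(t_k-\pi_{k1})-c_{jk}-\ip{\nabla_{\alpha_j}c_{jk}}{e_j}-\ip{\nabla_{\alpha_k}c_{jk}}{e_k}\big\}/\dot c_{jk}.
\]
Let $\theta^{(2)}$ be the average of $\xi(\cdot\,;\theta^{(1)})$ over $N$ further observations. The pseudo-observation associated with $O$ is
\[
 \xi(O)=2\,\xi\{O;(\theta^{(1)}+\theta^{(2)})/2\}-\tfrac12\xi(O;\theta^{(1)})-\tfrac12\xi(O;\theta^{(2)}).
\]
Let $\E_0$ denote expectation over a new observation, and put $b=\E_0\xi(O)-\theta$. We call a quantity negligible if it is uniformly $O(n^{-k})$ for every $k$.

\begin{lemma}\label{lem:pilot}
There is an event $\cE$, determined by the $2N$ observations that define $\xi$ and failing with negligible probability, such that:
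\begin{enumerate}
\item[(i)] on $\cE$, the entries of $\xi(O)$ are bounded by $C$ and $\E_0\exp(c|\ip h{\xi-\E_0\xi}|)\le2$ for $|h|\le1$;
\item[(ii)] $|b|\le\eta$ on $\cE$, and $\E(\ip hb^2\mid\cE)\le C|h|^2/N$ for every $h$.
\end{enumerate}
Moreover, for a constant $\lambda$, we have $\cI\succeq I_d/\lambda$ and $\E(s\otimes s\mid X)\preceq\lambda I_d$.
\end{lemma}

Each pilot is computed with its own map $\xi$, and so uses $3N$ observations.

\subsection{Estimating the score}\label{sec:score}

Let $\tau=1/(8K)$ and write $W$ as the sum of $V\sim\rN_r(X\beta,\Sigma-\tau I_r)$ and independent $\rN_r(0,\tau I_r)$ noise. Alternating between $W$ and $V$ given $O$ is the proximal sampler \citep{LST,CCSW}. The update of $V$ involves $\Sigma^{-1}$. We replace it by an inner loop in which the parameter enters only affinely.

\medskip\noindent\textbf{Algorithm 2}: Drawing $W$ given $(X,Y)$

\smallskip\noindent Set $V=0$, repeat the following steps $T$ times, and return the last $W$.
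\begin{enumerate}
\item Draw the $W_j$ independently, with densities proportional to $p_j(Y_j\mid w)e^{-(w-V_j)^2/(2\tau)}$.
\item Draw $\varepsilon\sim\rN_r(0,\tau I_r)$ and $V'\sim\rN_r(X\beta,\Sigma/2-\tau I_r)$. Set $U=W-V'-\varepsilon$ and $z=0$.
\item Repeat $T$ times: draw $\zeta\sim\rN_r(\Sigma z,I_r)$ and $\zeta'\sim\rN_r\{0,(\tau-\tau^2)I_r-\tau^2\Sigma/2\}$, and set $z\leftarrow z+\tau(U-\zeta)+\zeta'$.
\item Set $V=W-\varepsilon-\tau z$.
\end{enumerate}
When drawing $\zeta$, we replace $z$ by zero if $|z|>R=L\sqrt r$.

To run the algorithm without knowing $\theta$, construct one map $\xi$ and assign a fresh batch of observations to each draw of $V'$, $\zeta$ and $\zeta'$. For $V'$ and $\zeta'$, replace $\theta$ by the average of $N$ pseudo-observations. For $\zeta$, substitution would add noise whose covariance matrix can have Frobenius norm $r^{3/2}/N$ or more, so we compensate for it. Take $6N$ pseudo-observations, multiply their $\Sigma$-parts by $z$, and replace by zero any product of norm above $2rL^2$. Call the results $y_{i1},\dots,y_{i6}$, $i\le N$, and put
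\[
 v_i=\frac{3y_{i1}+4y_{i2}+5y_{i3}-6y_{i4}}{6N},\qquad u_i=\frac{\sqrt{43}\,(y_{i5}-y_{i6})}{6N},\qquad\Gamma=\sum_{i=1}^Nu_iu_i^\tsp .
\]
Draw $\zeta\sim\rN_r(\sum_iv_i,I_r-\Gamma)$ if $\Gamma\preceq I_r/2$, and set $\zeta=0$ otherwise. The weights make the covariance matrices of $u_i$ and $v_i$ equal and, because $3^3+4^3+5^3=6^3$, make the third central moments of $v_i$ vanish. Covariance corrections of this kind come from stochastic gradient Langevin methods \citep{AKW,DNR}.

\begin{lemma}\label{lem:draw}
Condition on $\xi$ and suppose $\cE$ occurs. Fix one of the three draws, its input, and a function $g$ with $|g|\le1$. Let $\hat G$ be the expectation of $g$ under the imitated draw, given its batch, and let $G_0$ be the expectation under the exact draw with parameter $\theta+b$. Then $|\E\hat G-G_0|\le C\eta$ and $\var(\hat G)\le C\eta$.
\end{lemma}

Take two more pilots. In \eqref{eq:q}, replace $\beta$ and $\Omega$ by their values at the first, and the $\Sigma$ displayed in the trace by its value at the second. Truncate the result to $[-L,L]$ and call it $\hat q_h$. Define $\hat s_h(O)$ as the expectation of $\hat q_h(X,W)$ when $W$ is the output of the imitated Algorithm 2. The batches are held fixed in this expectation and are the same for every $O$.

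\begin{lemma}\label{lem:score}
If $|h|\le\lambda(1+K^2)$ and $O$ is a new observation, then
\[
 \E\{\hat s_h(O)-\ip h{s(O)}\}^2\le CL^3\eta .
\]
\end{lemma}

Forming $\hat s_h$ takes at most $20T^2N$ observations, so Algorithm 1 does not exhaust $J_1$.

\subsection{Removing the bias}\label{sec:bias}

Let $\tilde\theta_1,\dots,\tilde\theta_m$ be independent pilots, and let $\tilde\theta_S$ be their average over a non-empty set $S\subseteq\{1,\dots,m\}$. Define
\[
 \cP G=\sum_{S}c_S\,G(\tilde\theta_S),\qquad c_S=(-1)^{m-|S|}|S|^m/m! .
\]
Then $\sum_S|c_S|\le(2e)^m\le n^2$. Put $\delta_l=\tilde\theta_l-\theta$. If $G(\theta')=\ip{A}{(\theta'-\theta)^{\otimes j}}$ for a symmetric tensor $A$ and $0\le j\le m$, then
\begin{equation}\label{eq:polar}
 \cP G=\binom mj^{-1}\sum_{l_1<\dots<l_j}\ip A{\delta_{l_1}\otimes\dots\otimes\delta_{l_j}} .
\end{equation}
This is the polarization identity for the homogeneous polynomial $(t,z)\mapsto t^{m-j}\ip A{z^{\otimes j}}$ at the points $(1,\delta_l)$. Thus $\cP$ replaces powers of one error by products of independent errors, as do the Taylor-type estimators of \citet{KL}. Their remainder is controlled by a power of the norm of the error. Here $|\delta_l|$ may diverge, and we use a different remainder bound (Lemma \ref{lem:expand}).

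\section{Testing and confidence intervals}

Let $f=(f_1,\dots,f_k)^\tsp$ be a fixed number of functionals of the form \eqref{eq:f}, and let $\mathcal V$ have entries $\ip{\nabla f_l}{\cI^{-1}\nabla f_{l'}}$. Apply Algorithm 1 to each $f_l$, and let $h^{(l)}$ be the direction $h_T$ it finds. Let $\hat{\mathcal V}$ be the symmetrization of the matrix with entries $\ip{\nabla f_l(\tilde\theta)}{h^{(l')}}$, for a pilot $\tilde\theta$.

\begin{corollary}\label{cor:wald}
Consider any sequence of models as in Section \ref{sec:spec} with $r(\log n)^{16}/n\to0$ and the eigenvalues of $\mathcal V$ bounded away from zero. Then $\sqrt n\,\mathcal V^{-1/2}\{\hat f-f(\theta)\}\to\rN_k(0,I_k)$ in distribution and $\hat{\mathcal V}-\mathcal V\to0$ in probability. If $nf(\theta)^\tsp\mathcal V^{-1}f(\theta)$ has a finite limit, then $n\hat f^\tsp\hat{\mathcal V}^{-1}\hat f$ is asymptotically chi-square with $k$ degrees of freedom and that limit as its non-centrality.
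\end{corollary}

The condition on $\mathcal V$ holds whenever the $f_l$ are distinct free entries of $\theta$. For example, one can test the independence of two groups of responses of fixed size, with local power determined by the information in all $r$ responses.

\section{Discussion}

For well-conditioned $\Sigma$ and a fixed number of predictors per response, the efficiency of the exact joint likelihood can be attained in polynomial time until $r$ is within logarithmic factors of $n$. The number of observations needed is governed by the number of responses, although the number of parameters is of order $r^2$.

We have not optimized the power of the logarithm or the running time, and the repeated sample splitting makes Algorithm 1 unsuitable for ordinary sample sizes. Whether $r=o(n)$ suffices remains open. The lower bound requires many normal responses, and we have not proved one for purely discrete data. We make no claim about the maximum likelihood or penalized quasi-likelihood estimators themselves, or about covariance matrices with diverging eigenvalues.

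\appendix
\section*{Supplementary Materials}

Besides textbook concentration inequalities \citep{BLM}, we use the following three results.

A random vector $Z$ has convex concentration if $\phi(Z)-\E\phi(Z)$ is sub-Gaussian, with one constant, for all convex $1$-Lipschitz $\phi$. By Talagrand's inequality this holds with an absolute constant when the coordinates are independent and lie in $[0,1]$. If $Z$ is centered and has convex concentration, then $Z^\tsp AZ-\E(Z^\tsp AZ)$ has sub-exponential norm at most $|A|$ times a number depending only on the concentration constant \citep{Ada}. Finally, let $\Gamma$ be a sum of independent positive semi-definite $r\times r$ matrices of norm at most $a$. Then $\pr(\|\Gamma\|\ge t)\le r(e\|\E\Gamma\|/t)^{t/a}$ for $t\ge e\|\E\Gamma\|$ \citep{Tro}.

\section{Two analytic lemmas}

Call a scalar or vector function $G$ \emph{$A$-smooth} on a set if $|\nabla^jG|\le AC^jj!$ there for all $j\ge0$. Recall that $|\cdot|$ is the Euclidean norm of the whole tensor. By Leibniz's rule, the product or inner product of an $A$-smooth and an $A'$-smooth function is $AA'$-smooth. The gradient of an $A$-smooth function is $CA$-smooth.

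\begin{lemma}\label{lem:smooth}
Let $|g|\le1$ and $G=\int g\,\mathrm d\rN_r(\mu,S)$ with $S\succeq\gamma I_r$. Then $|\nabla_\mu^kG|\le\gamma^{-k/2}\sqrt{k!}$. If $\mu$ and $S$ are affine in $\theta'$, with linear parts of norm at most $C$, then $G$ is $1$-smooth in $\theta'$ where $S\succeq cI_r$.
\end{lemma}

\begin{proof}
When $S=I_r$, $\nabla_\mu^kG=\E\{g(\mu+Z)\mathrm{He}_k(Z)\}$, where $Z$ is standard normal and $\mathrm{He}_k$ is the Hermite tensor. Since $\E\ip A{\mathrm{He}_k(Z)}^2=k!|A|^2$ for symmetric $A$, the first claim follows from Cauchy--Schwarz and a linear change of variables. By the heat equation $\nabla_SG=\nabla_\mu^2G/2$, the $j$th derivative in $\theta'$ is a sum of $2^j$ terms. Each is the image of some $\nabla^k_\mu G$, $k\le2j$, under a linear map of norm at most $C^j$. Now use $\sqrt{(2j)!}\le2^jj!$.
\end{proof}

The next lemma is an iterated form of Lindeberg's replacement argument. It does not require $|\delta|$ to be small.

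\begin{lemma}\label{lem:expand}
Let $\delta=b+\sum_{i=1}^M\Delta_i$, where $b$ is non-random, the $\Delta_i$ are independent and centered, and
\begin{equation}\label{eq:mom}
 |b|\le\eta,\qquad|\Delta_i|\le\eta,\qquad\sum_i|\E\Delta_i^{\otimes j}|\le\eta^{j-1}\quad(j\ge2).
\end{equation}
Suppose $B\ge1$ and $|\nabla^jG|\le AB^jj!$ for all $j\ge0$ within distance $1/B$ of a set $\mathcal U$ containing $0$. Suppose also that $|G(b+\sum_{i\in S}\Delta_i)|\le A$ for all $S$. Let $G_{\le k}$ be the Taylor polynomial of degree $k$ at $0$. If $\kappa=4B(k+1)\sqrt\eta\le1$, then
\[
 |\E G(\delta)-\E G_{\le k}(\delta)|\le3A\kappa^{k+1}+A(2M)^{k+1}\max_l\pr\Big(b+\sum_{i>l}\Delta_i\notin\mathcal U\Big).
\]
\end{lemma}

\begin{proof}
Let $\cD_iG=\E G(\cdot+\Delta_i)-G$ and $\cD_S=\prod_{i\in S}\cD_i$. Expand $\prod_i(1+\cD_i)$ and group the subsets of size above $k$ by their $k+1$ smallest elements. This gives
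\begin{equation}\label{eq:lind}
 \E G(\delta)=\sum_{|S|\le k}\cD_SG(b)+\sum_{|S|=k+1}\E\,\cD_SG\Big(b+\sum_{i>\max S}\Delta_i\Big).
\end{equation}
Put $x=B(k+1)$, so that $x\eta\le1/4$. For $z\in\mathcal U$ and $|S|\le k+1$, Taylor's series gives
\[
 \cD_SG(z)=\sum_{j_i\ge2,\ i\in S}\Big\langle\nabla^{\sum j_i}G(z),\ \bigotimes_{i\in S}\E\Delta_i^{\otimes j_i}/j_i!\Big\rangle .
\]
A multinomial coefficient with total $j$ and at most $k+1$ parts is at most $(k+1)^j$. Hence each term is at most $A\prod_ix^{j_i}|\E\Delta_i^{\otimes j_i}|$ in absolute value. Arguments in $\mathcal U$ therefore contribute at most $A(\sum_{j\ge2}x^j\eta^{j-1})^{k+1}\le A\kappa^{k+1}$ to the second sum in \eqref{eq:lind}. Arguments outside $\mathcal U$ give the last term of the lemma, since $|\cD_SG|\le2^{k+1}A$.

In the first sum, expand about $0$ in $b$ as well. The terms of total degree at most $k$ add up to $\E G_{\le k}(\delta)$. For a term of total degree $j>k$, use $1\le\kappa^{k+1-j}$. Since $x/\kappa=1/(4\sqrt\eta)$, these terms add up to at most
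\[
 A\kappa^{k+1}\Big\{\sum_{j\ge0}(\sqrt\eta/4)^j\Big\}\exp\Big(\sum_{j\ge2}4^{-j}\eta^{j/2-1}\Big)\le2A\kappa^{k+1}.\qedhere
\]
\end{proof}

\section{Pseudo-observations and pilots}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Put $\nu=L/\sqrt N$, so that $r\nu^2\le1$.

\emph{Univariate and bivariate margins.} Each $\pi_j$ is smooth and injective, with invertible derivative. This is immediate for normal and Bernoulli responses. For a Poisson response with latent law $\rN(\mu,\sigma^2)$, let $P_y=\pr(Y_j=y)$. Then $\partial_\mu P_0=-P_1$ and $\partial_{\sigma^2}P_y=\partial_\mu^2P_y/2$. The Jacobian determinant of $(P_0,P_1)$ is therefore
\[
 -\tfrac12P_1^2\,\partial_\mu^2\log P_1=\tfrac12P_1^2\{\sigma^{-2}-\sigma^{-4}\var(W_j\mid Y_j=1)\}.
\]
It is positive, because the Brascamp--Lieb inequality bounds the conditional variance by $\E\{(\sigma^{-2}+e^{W_j})^{-1}\mid Y_j=1\}$. Each level set of $P_0$ is a graph over $\sigma^2\in(0,\infty)$, along which $P_1$ is then strictly monotone. This proves injectivity.

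Let $g_j(w)=\pr(Y_j>0\mid W_j=w)$. The heat equation gives $\dot c_{jk}=\E\{g_j'(W_j)g_k'(W_k)\mid X\}>0$; compare Lemma 2.1 of \citet{EM}. So the map from $(\alpha_j,\alpha_k,\Sigma_{jk})$ to the mean of $(\chi_j,\chi_k,t_jt_k)$ is also injective with invertible derivative. All these maps are bi-Lipschitz on compact sets, uniformly in the $\psi_j$. Since $c_{jk}=0$ when $\Sigma_{jk}=0$, we have $|\nabla_{\alpha_j}c_{jk}|\le C|\Sigma_{jk}|$ on such sets.

\emph{The preliminary estimate.} In each least squares problem, consider a net point at distance $u$ from the truth. Its loss minus the loss at the truth is bounded by $Cu$, and has mean at least $cu^2$ because $M_j\succeq I_p/K$. By Hoeffding's inequality and a union bound, all sample means of these differences are within $u\nu$ of their expectations, except with negligible probability. Hence, with a negligible exception, all entries of $\theta^{(1)}-\theta$ are $O(\nu)$, and so are those of $\hat M_j-M_j$.

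\emph{Means.} Suppose the entries of $\theta'-\theta$ and $\hat M_j-M_j$ are $O(\nu)$. Then $\xi(O;\theta')$ has bounded entries, and Taylor's theorem gives
\[
 \E_0(e_j\mid X)=\alpha_j-\alpha_j'+O(\nu^2),\qquad
 \E_0\{(t_j-\pi_{j1})(t_k-\pi_{k1})\mid X\}=c_{jk}(\theta)+O(\nu^2).
\]
So the $\Sigma$-entries of $\E_0\{\xi(O;\theta')\mid X\}-\theta$ are $O(\nu^2)$. Its $\beta_j$-entry is $(\hat M_j^{-1}x_jx_j^\tsp-I_p)(\beta_j-\beta'_j)+O(\nu^2)$. Consequently
\begin{equation}\label{eq:means}
 |\E_0\{\xi(O;\theta')\mid X\}-\theta|\le C,\qquad \E_0\xi(O;\theta')-\theta=O(\nu^2)\ \text{ entrywise}.
\end{equation}

\emph{Tails.} Condition on $X$ and let bars denote centering. Up to a constant, $\ip h{\xi(O;\theta')}$ is a quadratic form in $\bar t$, with matrix of Euclidean norm at most $C|h|$, plus a linear form in $\bar\chi$. The coefficient of $\bar\chi_j$ is at most
\[
 C\Big\{|h_{\beta_j}|+|h_{jj}|+\sum_k|h_{jk}|(|\Sigma_{jk}|+\nu)\Big\}.
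\]
The squares of these bounds sum to at most $C|h|^2$, because $\sum_k\Sigma_{jk}^2\le K^2$. The linear form is sub-Gaussian with constant $C|h|$, by Hoeffding's inequality given $W$ and Gaussian concentration for its Lipschitz conditional mean.

For the quadratic form it suffices to show that $t$ has convex concentration. Let $\phi$ be convex and $1$-Lipschitz. Given $W$, Talagrand's inequality applies, and in particular $\var(\phi\mid W)\le C$. Moreover,
\[
 \partial_{w_j}\E(\phi\mid W=w)=\frac{g_j'}{g_j(1-g_j)}\cov(\phi,t_j\mid W=w),
\]
and $(g_j')^2/\{g_j(1-g_j)\}\le C$ for every response type. Bessel's inequality shows that $\E(\phi\mid W=w)$ is $C$-Lipschitz, so Gaussian concentration applies to it. This proves convex concentration. With \eqref{eq:means} we obtain (i) for $\xi(\cdot\,;\theta')$.

By \eqref{eq:means} and Hoeffding's inequality, the entries of $\theta^{(2)}-\theta$ are $O(\nu)$ with a negligible exception. Let $\cE$ be the event that the entrywise bounds on $\theta^{(1)}$, $\theta^{(2)}$ and the $\hat M_j$ hold. On $\cE$ we have (i) for $\xi$, and $|b|\le Cr\nu^2\le\eta$.

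\emph{Bias.} Put $\delta^{(i)}=\theta^{(i)}-\theta$. The $(j,k)$ entry of $\E_0\xi(O;\theta+\delta)-\theta$, $j\ne k$, is a smooth non-random function of the entries of $\delta$ that belong to responses $j$ and $k$. It vanishes to second order at zero. It thus equals $B_{jk}(\delta,\delta)+O(\nu^3)$ for a bounded symmetric bilinear form $B_{jk}$ in those entries. The definition of $\xi$ gives $b_{jk}=B_{jk}(\delta^{(1)},\delta^{(2)})+O(\nu^3)$.

Given the first $N$ observations, $\delta^{(2)}=\ell+O(\nu^2)$ entrywise, where $\ell$ is centered with covariance at most $CI_d/N$. Each parameter belongs to at most $r$ pairs, so $\sum_{j\ne k}h_{jk}B_{jk}(\delta^{(1)},\ell)$ is a linear form in $\ell$ of norm at most $C\nu\sqrt r|h|$. The remaining $O(r)$ entries of $b$ are $O(\nu^2)$. Since $rL^4\le N$,
\[
 \E(\ip hb^2\mid\cE)\le C|h|^2(r\nu^2/N+r^2\nu^6+r\nu^4)\le C|h|^2/N .
\]

\emph{Information.} The upper bound follows from $\E(q_h^2\mid X)\le C|h|^2$. For the lower bound take $\xi_0=\xi(\cdot\,;\theta)$ with $M_j$ in place of $\hat M_j$. The calculation of the means shows that $\E_{\theta+uh}\xi_0=\theta+uh+O(u^2)$. Thus $\cov(\ip h{\xi_0},\ip hs)=|h|^2$, while $\var\ip h{\xi_0}\le C|h|^2$. Cauchy--Schwarz gives $\ip h{\cI h}\ge c|h|^2$.
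\end{proof}

We record some consequences, conditionally on the maps $\xi$ involved and on their events $\cE$. Put $\|h\|_*=|h_\beta|+\|h_\Sigma\|$. Let the $\bar\xi_i$ be independent centered pseudo-observations, and let $0\le w_i\le1$ with $\sum_iw_i\le N$. Bernstein's inequality and a net of the unit sphere give
\begin{equation}\label{eq:op}
 \pr\Big(\Big\|N^{-1}\sum_iw_i\bar\xi_i\Big\|_*>u\Big)\le\exp(Cr-cNu^2),\qquad0<u\le1.
\end{equation}
In particular, a pilot satisfies $\|\tilde\theta-\theta\|_*\le2\sqrt\eta$ with a negligible exception, and $\E\|\tilde\theta-\theta\|_*^2\le C\eta$.

Let $\Delta=\bar\xi_i/N$ and let $\Delta'$ be an independent copy. We have $|\Delta|\le Cr/N$ and $\E\ip\Delta{\Delta'}^2\le Cd/N^4$. Therefore
\begin{equation}\label{eq:tens}
 |\E\Delta^{\otimes j}|=\{\E\ip\Delta{\Delta'}^j\}^{1/2}\le(Cr/N)^{j-1}/N,\qquad j\ge2 .
\end{equation}
So \eqref{eq:mom} holds for $\tilde\theta-\theta$. Suppose $G$ is bounded by $A$ and is $A$-smooth where $\|\theta'-\theta\|_*<1/(2K)$. Apply Lemma \ref{lem:expand}, with $k=1$ and $\mathcal U=\{z:\|z\|_*\le1/(4K)\}$, to $G(\theta+\cdot)$ and to $|G(\theta+\cdot)-G(\theta)|^2$. By \eqref{eq:op},
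\begin{equation}\label{eq:plug}
 |\E G(\tilde\theta)-G(\theta)|\le CA\eta,\qquad\E|G(\tilde\theta)-G(\theta)|^2\le CA^2\eta .
\end{equation}
The second bound also holds for vector-valued $G$.

\section{Estimation of the score}

\begin{proof}[Proof of Lemma \ref{lem:draw}]
For $V'$ and $\zeta'$ the covariance matrices are at least $cI_r$, and the claim follows from Lemma \ref{lem:smooth}, \eqref{eq:plug} and $|b|\le\eta$.

Consider $\zeta$, with $|z|\le R$. By Lemma \ref{lem:pilot}(i), each coordinate of $(\xi_\Sigma-\E_0\xi_\Sigma)z$ exceeds $RL$ in absolute value with probability at most $2e^{-cL}$. Hence $\mu_0=\E y_{11}$ differs negligibly from $(\Sigma+b_\Sigma)z$, and by Lemma \ref{lem:smooth} we may take the target law to be $\rN_r(\mu_0,I_r)$. Also $\ip w{y_{11}}$ has $L^4$ norm at most $CR|w|$ for every $w$.

Write $v=v_i-\E v_i$ and $u=u_i$. These vectors are independent and centered, have norms at most $\eta$, and satisfy $\E v^{\otimes2}=\E u^{\otimes2}$ and $\E v^{\otimes3}=0$. For independent copies, $\ip v{v'}$ and $\ip u{u'}$ have $L^4$ norms at most $\kappa=CR\eta/N$. Note that $\kappa^2\le C\eta^3/N$. For $k=j+2l\ge4$, H\"older's inequality gives
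\begin{equation}\label{eq:four}
 |\E(v^{\otimes j}\otimes u^{\otimes2l})|=\{\E\ip v{v'}^j\ip u{u'}^{2l}\}^{1/2}\le\eta^{k-4}\kappa^2 .
\end{equation}
Since $\|\E\Gamma\|\le CR^2/N\le C\eta$ and $|u_i|^2\le\eta^2$, the matrix Chernoff bound shows that $\Gamma\preceq I_r/4$ with a negligible exception. The same then holds for all partial sums of $\Gamma$.

Let $G(\mu,S)=\int g\,\mathrm d\rN_r(\mu,I_r-S)$. For $S\preceq I_r/4$, the heat equation and Taylor's series give
\begin{equation}\label{eq:series}
 G(\mu+v,S+uu^\tsp)=\sum_{j,l\ge0}\frac{(-1/2)^l}{j!\,l!}\ip{\nabla_\mu^{j+2l}G(\mu,S)}{v^{\otimes j}\otimes u^{\otimes2l}} .
\end{equation}
By Lemma \ref{lem:smooth} and $k!\le3^kj!\,l!^2$, a coefficient tensor of order $k=j+2l$ has norm at most $C^k$. The terms of each of the orders $1$, $2$ and $3$ have total expectation zero. By \eqref{eq:four}, adding one pair $(v,u)$ thus changes the expectation of $G$ by at most $C\kappa^2$, plus a negligible amount. Starting from $(\mu_0,0)$ and adding the $N$ pairs in turn gives $|\E\hat G-G_0|\le C\eta$.

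For the variance, apply \eqref{eq:series} with $(\mu,S)$ formed from all pairs but the $i$th. The term of order $1$ has second moment at most $CR^2/N^2\le C\eta/N$. By \eqref{eq:four} with $2k$ in place of $k$, a term of order $k\ge2$ has $L^2$ norm at most $C^k\eta^{k-2}\kappa$. So removing the $i$th pair changes $\hat G$ by at most $C\eta/N$ in mean square. The Efron--Stein inequality gives $\var(\hat G)\le C\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Since $|\hat s_h|\le L$ and $q_h$ is sub-exponential with constant $C$, negligible events can be discarded. We assume the events $\cE$ occur and the pilots defining $\hat q_h$ are within $2\sqrt\eta$ of $\theta$ in $\|\cdot\|_*$. Until the last step, condition on $\xi$ and $\hat q_h$. Define $s_1(O)$ like $\hat s_h(O)$ but with exact draws at $\theta+b$, and put
\[
 s_2(O)=\E_{\theta+b}(\hat q_h\mid O),\qquad s_3(O)=\E_\theta(\hat q_h\mid O).
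\]

\emph{From $\hat s_h$ to $s_1$.} Fix $O$. The imitated algorithm is a composition of $O(T^2)$ independent random Markov kernels $\mathsf K_1,\mathsf K_2,\dots$ acting on its current variables. The mean of $\hat s_h(O)$ is obtained by replacing each $\mathsf K_i$ by its mean $\bar{\mathsf K}_i$. By Lemma \ref{lem:draw} and telescoping, it differs from $s_1(O)$ by at most $CLT^2\eta$. If the batches are revealed in order, the martingale increments of $\hat s_h(O)$ are
\[
 \mathsf K_1\cdots\mathsf K_{i-1}(\mathsf K_i-\bar{\mathsf K}_i)g_i,\qquad g_i=\bar{\mathsf K}_{i+1}\bar{\mathsf K}_{i+2}\cdots\hat q_h .
\]
Each $g_i$ is non-random and bounded by $L$. By Jensen's inequality and Lemma \ref{lem:draw}, each increment has second moment at most $CL^2\eta$. Since $T^2\eta\le1$, we get $\E\{\hat s_h(O)-s_1(O)\}^2\le CL^2T^2\eta\le CL^3\eta$.

\emph{From $s_1$ to $s_2$.} In this step $\beta$, $\Sigma$ and $\Omega$ refer to $\theta+b$, and $O$ is generated under $\theta+b$. Ignore for now the restriction $|z|\le R$. The recursion in step 3 of Algorithm 2 has autoregressive matrix $I_r-\tau\Sigma$ and noise covariance $\tau I_r-\tau^2\Sigma/2$. Its stationary law is therefore $\rN_r(\Omega U,\Omega/2)$. If $z$ is started from this law, then, given $W$, the vector $\varepsilon+\tau z$ is normal with mean $\tau\Omega(W-X\beta)$ and covariance
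\[
 \tau(I_r-\tau\Omega)^2+\tau^2\Omega^2(\Sigma/2-\tau I_r)+\tau^2\Omega/2=\tau I_r-\tau^2\Omega .
\]
This is the conditional law of $W-V$ given $(O,W)$. So if $V$ is started from its law given $O$, and every inner loop is started from its stationary law, we obtain a stationary Gibbs sampler. Mark its variables with stars. Given $X$ only, each of them is normal with mean of norm at most $C\sqrt r$ and covariance at most $CI_r$. With a negligible exception, they all have norm at most $C\sqrt r\log n$.

Couple the two samplers through the same normal noise, and through quantiles in step 1. The law of $W_j$ in that step increases stochastically with $V_j$. The law of $W_j-V_j$ decreases stochastically with $V_j$, because $p_j(Y_j\mid\cdot)$ is log-concave. Hence $|W-W^*|\le|V-V^*|$. After $k$ inner steps,
\[
 z_k-z_k^*=\Omega_k(W-W^*)-(I_r-\tau\Sigma)^kz_0^*,\qquad\Omega_k=\Omega\{I_r-(I_r-\tau\Sigma)^k\}.
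\]
The new value of $V-V^*$ is thus $(I_r-\tau\Omega_T)(W-W^*)+\tau(I_r-\tau\Sigma)^Tz_0^*$. Both $I_r-\tau\Omega_T$ and $I_r-\tau\Sigma$ have norm at most $1-c$. By induction, all $z_k$ have norm at most $C\sqrt r\log n\le R$, so the restriction is never active. For $C_0$ large, the outputs differ by at most $n^{-3}$. The function $\hat q_h$ is $n$-Lipschitz on the ball containing them. It follows that $\E_{\theta+b}(s_1-s_2)^2\le n^{-2}$.

\emph{From $\theta+b$ to $\theta$.} By Pinsker's inequality, the laws of $(O,W)$ under $\theta$ and $\theta+b$ are within $C\eta$ in total variation. So $\E_\theta(s_1-s_2)^2\le CL^2\eta$. The variable $(s_2-\hat q_h)\operatorname{sign}(s_2-s_3)$ has mean $\E_\theta|s_2-s_3|$ under $\theta$ and mean zero under $\theta+b$. Hence $\E_\theta|s_2-s_3|\le CL\eta$ and $\E_\theta(s_2-s_3)^2\le CL^2\eta$.

\emph{From $s_3$ to the score.} By Jensen's inequality it remains to bound $\E(\hat q_h-q_h)^2$. Truncating $q_h$ at $\pm L$ has a negligible effect, and truncation is a contraction, so we may compare the untruncated functions. Call the two pilots $\tilde\theta$ and $\tilde\theta'$. Given them and $X$, the difference is a quadratic polynomial in $W-X\beta$ with variance at most $C\|\tilde\theta-\theta\|_*^2$. Its mean is $\tr\{\tilde H(\Sigma-\tilde\Sigma')\}+O(\|\tilde\theta-\theta\|_*)$. Here $|\tilde H|\le C$ and $\tilde H$ is independent of $\tilde\Sigma'$, so the trace has second moment at most $C/N$ by Lemma \ref{lem:pilot}. Thus $\E(\hat q_h-q_h)^2\le C\eta$.
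\end{proof}

\section{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\rho=L^3\eta$ and $h_*=\cI^{-1}\nabla f(\theta)$, so that $|h_*|\le\lambda(1+K^2)$. We first suppose that the expectations in Algorithm 1 are computed exactly.

\emph{The direction.} By Lemma \ref{lem:smooth}, $F_{h,J}$ is $L$-smooth, and
\[
 \nabla F_{h,J}(\theta)=|J|^{-1}\sum_{i\in J}\E_0(\hat s_h\,s\mid X=X_i).
\]
Since $\E(s\otimes s\mid X)\preceq\lambda I_d$, we have $|\E_0(gs\mid X)|^2\le\lambda\E_0(g^2\mid X)$ for any $g$. Take $g=\hat s_h-\ip hs$ and apply Lemma \ref{lem:score}. The vectors $\E(\ip hs\,s\mid X=X_i)$ are independent and bounded, with mean $\cI h$. So, for $|J|\ge N$,
\begin{equation}\label{eq:grad}
 \E|\nabla F_{h,J}(\theta)-\cI h|^2\le C\rho .
\end{equation}
By \eqref{eq:plug}, $\E|\nabla F_{h,J}(\tilde\theta)-\nabla F_{h,J}(\theta)|^2\le CL^2\eta$. Also $|\nabla f(\tilde\theta)-\nabla f(\theta)|\le C\|\tilde\theta-\theta\|_*$. Each iteration uses fresh observations, so
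\[
 (\E|h_{t+1}-h_*|^2)^{1/2}\le(1-\lambda^{-2})(\E|h_t-h_*|^2)^{1/2}+C\sqrt\rho .
\]
For $C_0$ large, $\E|h_T-h_*|^2\le C\rho$. Write $\hat s=\hat s_{h_T}$ and $F=F_{h_T,J_3}$. Lemma \ref{lem:score} and \eqref{eq:grad} give
\begin{equation}\label{eq:two}
 \E(\hat s-\varphi)^2\le C\rho,\qquad\E|\nabla F(\theta)-\nabla f(\theta)|^2\le C\rho .
\end{equation}

\emph{Decomposition of the error.} We have $|f(\theta)|\le C\sqrt r$ and $\E\varphi^4\le C$. The final truncation therefore increases $\mathcal R^{1/2}$ by at most $C/n$, and it allows us to discard negligible events. Condition on the events $\cE$ of the $m$ pilots in $\cP$. The $\delta_l$ remain independent of one another and of $F$, and $\E(\delta_l\otimes\delta_l)\preceq CI_d/N$ by Lemma \ref{lem:pilot}. By \eqref{eq:polar}, for any tensor $A$ of order $j\le m$,
\begin{equation}\label{eq:L2}
 \E\big[\cP\ip A{(\cdot-\theta)^{\otimes j}}\big]^2\le(C/N)^j|A|^2 .
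\end{equation}
Let $f^\circ$ and $F^\circ$ be $f$ and $F$ minus their affine Taylor polynomials at $\theta$, and let $\bar\delta$ be the average of the $\delta_l$. The result of step 3, minus $f(\theta)+|J_3|^{-1}\sum_{i\in J_3}\varphi(O_i)$, equals
\[
 \Big\{\frac1{|J_3|}\sum_{i\in J_3}(\hat s-\varphi)(O_i)-F(\theta)\Big\}+\ip{\nabla f(\theta)-\nabla F(\theta)}{\bar\delta}+\cP f^\circ-\cP F^\circ .
\]
Since $\E(\varphi\mid X)=0$, the first term is an average of independent centered variables given $\hat s$. By \eqref{eq:two}, its second moment is at most $C\rho/n$, and that of the second term is at most $C\rho/N$.

\emph{The term $\cP f^\circ$.} The Taylor term of degree $j\ge2$ of $f$ is $(-1)^j\tr\{Q\Omega(\delta_\Sigma\Omega)^j\}$. The multilinear form $\tr(Q\,D_1\cdots D_j)$ in arbitrary $r\times r$ matrices has a coefficient tensor of squared norm $r^{j-1}|Q|^2$. The factors $\Omega$ multiply this by at most $C^j$. By \eqref{eq:L2}, the degrees $2,\dots,m$ contribute at most $Cr/N^2$ to the second moment. With a negligible exception, all $\|\delta_l\|_*\le2\sqrt\eta$. The higher degrees then contribute at most $n^2\sqrt r(C\sqrt\eta)^{m+1}$ in absolute value, which is negligible.

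\emph{The term $\cP F^\circ$.} Condition on $F$ and put $G(z,z')=F^\circ(\theta+z)F^\circ(\theta+z')$. Then
\[
 \E(\cP F^\circ)^2=\sum_{S,S'}c_Sc_{S'}\,\E G(\tilde\theta_S-\theta,\tilde\theta_{S'}-\theta).
\]
Given the maps $\xi$, the argument of $G$ is a fixed vector of norm at most $2\eta$ plus at most $mN$ independent centered terms. By \eqref{eq:tens} and $m\le L$, it satisfies \eqref{eq:mom} with $C\eta$ in place of $\eta$. All the points involved have norm at most $Cr$. So Lemma \ref{lem:expand} applies with $k=m$, $A=n^3$, $B=C$ and $\mathcal U=\{(z,z'):\|z\|_*,\|z'\|_*\le1/(4K)\}$. By \eqref{eq:op}, replacing $G$ by $G_{\le m}$ changes the double sum by at most
\[
 n^7\big\{3(Cm\sqrt\eta)^{m+1}+(2mN)^{m+1}e^{-cN}\big\}.
\]
This is negligible, because $m\sqrt\eta\le C(\log n)^{-7/2}$.

Let $F_j$ be the Taylor term of degree $j$ of $F$ at $\theta$. Its coefficient tensor has norm at most $LC^j$. After the replacement, the double sum equals
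\[
 \sum_{j,j'\ge2,\ j+j'\le m}\E(\cP F_j\,\cP F_{j'})\le\Big\{\sum_{j\ge2}L(C/N)^{j/2}\Big\}^2\le CL^2/N^2,
\]
by \eqref{eq:L2}. Altogether, the error of step 3 has second moment at most $C\rho/N$. Averaging over the three permutations gives
\[
 \mathcal R(\hat f,\theta)\le Cn\rho/N\le CnrL^5/N^2\le Cr(\log n)^{16}/n .
\]

\emph{Computation.} The nets have at most $n^C$ points, and $\cP$ has $2^m-1\le n$ terms. Each value $\hat s(O_i)$ or $F(\tilde\theta_S)$ is the mean of a variable bounded by $L$ that can be simulated with one run of Algorithm 2. Each gradient $\nabla F_{h,J}(\tilde\theta)$ is the mean of such a variable times the normal score of the simulated latent vector that generated its input. This product has second moment at most $CL^2d$. Replace every such mean by an average of $n^{10}$ independent simulations. The errors are multiplied by at most $n^2$, and do not affect the bounds above.
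\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wald}]
The influence functions have fourth moments at most $C$, by \eqref{eq:q} and Jensen's inequality. Theorem \ref{thm:upper} and Lyapunov's theorem give the normal limit. Consistency of $\hat{\mathcal V}$ follows from $\E|h_T-h_*|^2\le C\rho$ and $\|\tilde\theta-\theta\|_*\to0$ in probability. Slutsky's theorem gives the last claim.
\end{proof}

\section{The lower bound}

The proof uses a van Trees inequality with a data-dependent test function, in the manner of \citet{BMZ}. The extra term it produces is a form of statistical curvature \citep{Efr}, accumulated over $k-1$ nuisance directions.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{A bivariate model.} Consider $Y_1$ together with one normal response $U$ of dispersion $1$. Let $\vartheta_0$ have zero intercepts, unit latent variances and latent covariance $1/2$. Let $\cI_0$ and $\sigma_0^2$ be the information and the information bound for $\beta_1$ at $\vartheta_0$. Put $\vartheta_t=\vartheta_0+t\,\cI_0^{-1}\nabla\beta_1/\sigma_0^2$ for small $|t|$, so that $\beta_1=t$.

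Write the density of $(Y_1,U)$, with respect to counting measure times $\rN(0,2)$, as $\exp\ell_t(y,u)$. Let $g_t=\partial_t\ell_t$, and let primes denote derivatives in $u$. Then $\sigma_0^2g_0$ is the efficient influence function at $\vartheta_0$. The derivatives of $\ell_t$ are polynomials in $u$ and in conditional moments of $W_1$. They thus have moments of all orders, uniformly in small $t$.

We claim that $\E(g_0')^2>0$. Otherwise $g_0(y,u)=g(y)$. The function $u\mapsto\E\{g(Y_1)\mid U=u\}$ is a score of the normal model for $U$, and hence a polynomial. Given $U=u$, we have $W_1\sim\rN(u/4,7/8)$. Also $g$ grows at most polynomially, because the law of $W_1$ given $(Y_1,U)=(y,0)$ is strongly log-concave with mode $O(1+y)$. So the polynomial tends to $g(0)$ as $u\to-\infty$. It is therefore constant, and being centered it is zero. Changing $\beta_1$ alone only shifts the conditional mean of $W_1$, so $\E g(Y_1)=0$ for every $\beta_1$. But the derivative of this mean in $\beta_1$ is $1/\sigma_0^2$, a contradiction. By continuity, $\E(g_t')^2\ge c$ for small $t$.

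\emph{Embedding.} Let $Z\in\R^k$ collect the $k$ normal responses and let $\omega$ be a unit vector. Give $(Y_1,\omega^\tsp Z)$ the law $\vartheta_t$. Let $Z^\perp=Z-\omega\omega^\tsp Z$ be independent of this pair, with law $\rN_k\{0,2(I_k-\omega\omega^\tsp)\}$. Let any other responses have independent standard normal latent variables. This defines $\theta_{t,\omega}\in\Theta$.

The efficient influence function at $\theta_{t,\omega}$ is that of the bivariate model. Indeed, rotating $Z$ is a reparameterization that fixes $\beta_1$, so we may assume $\Sigma$ is block diagonal with the pair as its first block. Scores for the parameters of the second block are centered functions of that block. Scores for the cross-covariances are products of centered functions of the two blocks. Both are orthogonal to all functions of the pair. In particular, $\sigma_f^2(\theta_{t,\omega})$ is a smooth function of $t$ alone.

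\emph{A test function.} Let $\omega$ be uniform on the sphere, and put $U_i=\omega^\tsp Z_i$ and $\Lambda=\sum_ig_t(Y_{i1},U_i)$. With $\nabla$ and $\Delta$ the spherical gradient and Laplacian in $\omega$, define
\[
 \cL\Lambda=\Delta\Lambda+\Big\langle\nabla\sum_i\ell_t(Y_{i1},U_i),\nabla\Lambda\Big\rangle .
\]
The density of $\omega$ given $t$ and the data is proportional to $\exp\sum_i\ell_t(Y_{i1},U_i)$. Integration by parts on the sphere gives
\begin{equation}\label{eq:ibp}
 \E(\cL\Lambda\mid t,\text{data})=0,\qquad-\E(\Lambda\,\cL\Lambda)=\E|\nabla\Lambda|^2=2n(k-1)\E(g_t')^2\ge cnk .
\end{equation}
With the subscript $i$ denoting evaluation at observation $i$,
\[
 \cL\Lambda=\sum_i\{(g_i''+\ell_i'g_i')|Z_i^\perp|^2-(k-1)U_ig_i'\}+\sum_{i\ne i'}\ell_i'g_{i'}'\ip{Z_i^\perp}{Z_{i'}^\perp}.
\]
Given $(t,\omega)$, the terms of the first sum are independent, with second moments at most $Ck^2$. They are centered, by \eqref{eq:ibp} with $n=1$ and rotation invariance. Terms of the second sum with different sets $\{i,i'\}$ are orthogonal, and each has second moment at most $Ck$. Hence $\E(\cL\Lambda)^2\le Cnk(k+n)$ and
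\begin{equation}\label{eq:gain}
 \frac{\{\E(\Lambda\,\cL\Lambda)\}^2}{\E(\cL\Lambda)^2}\ge\frac{cnk}{k+n}.
\end{equation}

\emph{The two bounds.} We may assume $\hat f$ has bounded risk. First take $t=0$. Then $n^{-1}\sum_i\varphi(O_i)=\sigma_0^2\Lambda/n$, and $\hat f$ is orthogonal to $\cL\Lambda$ by \eqref{eq:ibp}. Cauchy--Schwarz and \eqref{eq:gain} give
\[
 n\,\E(\hat f-\sigma_0^2\Lambda/n)^2\ge ck/(k+n),
\]
which proves the first bound.

For the second bound we may assume $n$ is large. Let $t$ be independent of $\omega$, with density $\varpi(t)=n^{1/4}\cos^2(\pi n^{1/4}t/2)$ on $|t|\le n^{-1/4}$, and put $D=\partial_t\log\varpi+\Lambda$. Integration by parts in $t$ gives $\E\{(\hat f-t)D\}=1$. Since $\varpi$ is symmetric,
\[
 \E D^2=n/\sigma_0^2+O(\sqrt n),\qquad\E\,\sigma_f^2(\theta_{t,\omega})=\sigma_0^2+O(n^{-1/2}).
\]
By \eqref{eq:ibp}, both $\hat f-t$ and $\partial_t\log\varpi$ are orthogonal to $\cL\Lambda$. Let $D^\perp$ be $D$ minus its projection onto $\cL\Lambda$. Then $\E\{(\hat f-t)D^\perp\}=1$ and, by \eqref{eq:gain},
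\[
 \E(D^\perp)^2\le\frac n{\sigma_0^2}\Big(1-\frac{ck}{k+n}+\frac C{\sqrt n}\Big).
\]
Cauchy--Schwarz gives $\E(\hat f-t)^2\ge1/\E(D^\perp)^2$. The supremum in the theorem is at least $n\,\E(\hat f-t)^2/\E\,\sigma_f^2(\theta_{t,\omega})$, and the second bound follows.
\end{proof}

\begin{thebibliography}{}

\bibitem[Adamczak, 2015]{Ada}
Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. {\em Electronic Communications in Probability}, 20(72):1--13.

\bibitem[Ahn et~al., 2012]{AKW}
Ahn, S., Korattikara, A., and Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. In {\em International Conference on Machine Learning}.

\bibitem[Aitchison and Ho, 1989]{AH}
Aitchison, J. and Ho, C.~H. (1989). The multivariate Poisson-log normal distribution. {\em Biometrika}, 76(4):643--653.

\bibitem[Axelrod et~al., 2022]{Axe}
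Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

\bibitem[Bobrovsky et~al., 1987]{BMZ}
Bobrovsky, B.~Z., Mayer-Wolf, E., and Zakai, M. (1987). Some classes of global Cram\'er--Rao bounds. {\em Annals of Statistics}, 15(4):1421--1438.

\bibitem[Boucheron et~al., 2013]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.

\bibitem[Breslow and Lin, 1995]{BL}
Breslow, N.~E. and Lin, X. (1995). Bias correction in generalised linear mixed models with a single component of dispersion. {\em Biometrika}, 82(1):81--91.

\bibitem[Chen et~al., 2022]{CCSW}
Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. In {\em Conference on Learning Theory}.

\bibitem[Chib and Greenberg, 1998]{CG}
Chib, S. and Greenberg, E. (1998). Analysis of multivariate probit models. {\em Biometrika}, 85(2):347--361.

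\bibitem[Cui and Xu, 2026]{CX}
Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

\bibitem[Das et~al., 2023]{DNR}
Das, A., Nagaraj, D., and Raj, A. (2023). Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. In {\em Conference on Learning Theory}.

\bibitem[Efron, 1975]{Efr}
Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). {\em Annals of Statistics}, 3(6):1189--1242.

\bibitem[Ekvall and Molstad, 2022]{EM}
Ekvall, K.~O. and Molstad, A.~J. (2022). Mixed-type multivariate response regression with covariance estimation. arXiv:2101.08436.

\bibitem[Fan et~al., 2017]{Fan}
Fan, J., Liu, H., Ning, Y., and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. {\em Journal of the Royal Statistical Society, Series B}, 79(2):405--421.

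\bibitem[Frazier et~al., 2026]{FLN}
Frazier, D.~T., Loaiza-Maya, R., and Nibbering, D. (2026). Scalable likelihood-based inference for limited dependent variable models. arXiv:2608.13851.

\bibitem[Hajivassiliou and McFadden, 1998]{HM}
Hajivassiliou, V.~A. and McFadden, D.~L. (1998). The method of simulated scores for the estimation of LDV models. {\em Econometrica}, 66(4):863--896.

\bibitem[Koltchinskii and Li, 2023]{KL}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\bibitem[Koltchinskii and Zhilova, 2021]{KZ}
Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: Bias reduction and asymptotic efficiency. {\em Annals of Statistics}, 49(5):2577--2610.

\bibitem[Lee et~al., 2026]{LLSS}
Lee, S., Liao, Y., Seo, M.~H., and Shin, Y. (2026). SAUSS: Stochastic approximation with unbiased simulated scores for limited dependent variable models. arXiv:2608.25304.

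\bibitem[Lee et~al., 2021]{LST}
Lee, Y.~T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. In {\em Conference on Learning Theory}.

\bibitem[Newey and Robins, 2018]{NR}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Nikoloulopoulos, 2022]{Nik}
Nikoloulopoulos, A.~K. (2022). Efficient and feasible inference for high-dimensional normal copula regression models. arXiv:2203.04619.

\bibitem[Portnoy, 1988]{Por}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. {\em Annals of Statistics}, 16(1):356--366.

\bibitem[Tropp, 2012]{Tro}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12(4):389--434.

\bibitem[Varin et~al., 2011]{VRF}
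Varin, C., Reid, N., and Firth, D. (2011). An overview of composite likelihood methods. {\em Statistica Sinica}, 21(1):5--42.

\end{thebibliography}
\end{document}
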